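# A short proof of consistency and asymptotic normality for the discrete optimal control estimator in ordinary differential equations

Claude

*Autonomous unpublished manuscript*

**Summary.** Clairon (2018) estimates the parameters of an ordinary differential equation by minimizing the value of a discrete tracking problem, and states that the estimator is consistent and asymptotically normal for every positive definite penalty. The original argument follows Riccati equations and their first two derivatives through two limits. We give a proof which uses no Riccati equation and never differentiates the criterion in the parameter. Summation by parts controls the noise, and one linearization reduces the estimator to generalized least squares. This also yields the limiting covariance. When a non-linear criterion is computed by iteration, the original argument takes convergence of the iterates for granted. We state what is needed, give deterministic criteria for it, and show that the result is false without a condition of this kind.

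*Keywords*: Asymptotic normality; Discrete optimal control; Ordinary differential equation; Tracking estimator

## 1. Introduction

Consider an ordinary differential equation (ODE) in pseudo-linear form,

$$\dot x(t)=f(\theta,x(t),t)=A_\theta(x(t),t)\,x(t),\qquad x(0)=x_0,\qquad t\in[0,T].\tag{1}$$

The unknown is $v=(\theta,x_0)\in\Upsilon=\Theta\times\chi\subset\mathbb R^p\times\mathbb R^d$. We write $X_v$ for the solution, $v^*$ for the true value and $X^*=X_{v^*}$. The data are

$$Y_i=CX^*(t_i)+\epsilon_i,\qquad t_i=i\Delta,\quad \Delta=T/n,\quad 0\le i\le n,\tag{2}$$

with independent errors $\epsilon_i\sim N(0,\sigma^2I_{d'})$, $\sigma>0$.

Tracking estimators add a control $Bu$ to (1) and minimize the data misfit plus a quadratic penalty on $u$. They were developed for presmoothed data by Brunel and Clairon (2015) and Clairon and Brunel (2014, 2018). Clairon (2018) removed the smoothing step by working in discrete time. The main result of that paper is consistency and asymptotic normality at rate $\sqrt n$, with no lower bound on the penalty (Theorems 10 and 14 there). Its Theorems 15 and 16 cover linear models profiled on $x_0$. The proofs compare discrete and continuous Riccati equations, then their gradients, then their Hessians. We know of no shorter proof. The later theorem of Clairon et al. (2021) concerns a growing number of subjects and requires a large penalty.

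The argument given here:

1. bounds every cross term between the noise and a trajectory by a single random variable of order $n^{-1/2}$;
2. obtains consistency by comparison with the zero control;
3. obtains the rate and the limit law together, by linearizing the state equation and the first-order condition for the control.

The tools are classical. Comparison with the true parameter is the basic inequality of penalized least squares (van de Geer, 2000). Eliminating a penalized term to obtain generalized least squares is familiar from partial splines (Wahba, 1990). The final comparison with the minimizer of a quadratic follows Pollard (1985).

The printed statements need some repair. Their rate $o_p(n^{-1/2})$ must be read as $O_p(n^{-1/2})$. Their proofs also rely on unlisted regularity and on convergence of a numerical iteration, which Remarks 3 and 4 make explicit. No condition on the iteration is needed for the estimator as defined in equation (9) of Clairon (2018), or for linear models.

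Section 2 defines the estimators and Section 3 states the results. All proofs are in the supplementary materials below, where Sections A to C contain the whole proof of the main result.

## 2. Model and methodology

### 2.1. Estimator definition

For sequences of vectors, put

$$\langle a,b\rangle=\Delta\sum_i a_i^\top b_i,\quad \|a\|^2=\langle a,a\rangle,\quad \|a\|_\infty=\max_i|a_i|,\quad \|a\|_V=|a_0|+\sum_i|a_{i+1}-a_i|.$$

The penalty is $\Delta\sum_i u_i^\top Uu_i$, with $U$ any positive definite matrix. Replacing $u$ by $U^{1/2}u$ and $B$ by $BU^{-1/2}$, we take $U=I$. Given $v$, a path $z$ and a control $u=(u_0,\dots,u_{n-1})$, define $x$ from $x_0$ by

$$x_{i+1}=x_i+\Delta\{A_\theta(z_i,t_i)x_i+Bu_i\}.\tag{3}$$

The cost of $u$ is $\|Y-Cx\|^2+\|u\|^2$. It leads to two criteria.

* The *exact criterion* is the minimal cost when $z=x$ in (3). The minimum is attained because the cost is continuous and coercive. We write $\bar u_v$ for a minimizer.
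* The *iterated criterion* follows Çimen and Banks (2004a, b). Start from the constant path $x^0\equiv x_0$, and let $x^l$ be the optimal trajectory when $z$ is frozen at $x^{l-1}$. The criterion is the minimal cost at step $l$, where $l$ may depend on $n$, $v$ and the data.

We treat both at once. The criterion is denoted by $S(v)$ and the triple attaining it by $(x_v,u_v,z_v)$. The estimator is any $\hat v\in\Upsilon$ with $S(\hat v)\le\inf_\Upsilon S+o_p(\Delta)$.

### 2.2. Profiling on $x_0$

In a linear model, $A_\theta$ depends only on $t$ and the two criteria coincide. The profiled estimator $\hat\theta^{CI}$ minimizes $\min_{x_0\in\mathbb R^d}S(\theta,x_0)$ over $\Theta$.

## 3. Theoretical analysis

Throughout, $K$ is a constant independent of $n$, $l$ and $v$, a dagger denotes an adjoint, and $x_i^*=X^*(t_i)$. For random $m$, $o_p(m)$ means $m\,o_p(1)$, and similarly for $O_p(m)$. Outer probability is understood where needed.

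### 3.1. Regularity of the discrete trajectories

**Condition 1:** $\Upsilon$ is compact, $(\theta,x,t)\mapsto A_\theta(x,t)$ is bounded and uniformly continuous, and (1) has a unique solution for each $v$.

The first proposition says that trajectories have bounded variation, and that the noise is small against any such sequence.

**Proposition 1.**

*(a) If $g_{i+1}=g_i+\Delta(G_ig_i+b_i)$ and $\|G\|_\infty\le c$, then $\|g\|_V\le K(|g_0|+\|b\|)$, where $K$ depends only on $c$ and $T$.*

*(b) There is a random variable $\eta=O_p(\sqrt\Delta)$ such that $|\langle\epsilon,g\rangle|\le\eta\|g\|_V$ for all sequences $g$.*

Let $\mathcal R_n[G]$ map a control $a$ to $Cg$, where $g_0=0$ and $g_{i+1}=g_i+\Delta(G_ig_i+Ba_i)$. For bounded $G$ and $G'$, part (a), applied to one solution and to the difference of two, gives

$$\|\mathcal R_n[G]a\|_V\le K\|a\|,\qquad \|(\mathcal R_n[G]-\mathcal R_n[G'])a\|_V\le K\|G-G'\|_\infty\|a\|.\tag{4}$$

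For a continuous matrix function $G(\cdot)$, define $\mathcal R[G]$ in the same way from $\dot g=Gg+Ba$. It is a compact operator on $L^2$.

To compare the two, we identify a sequence with the step function equal to $a_i$ on $[t_i,t_i+\Delta)$. Functions are extended by zero to $\mathbb R_+$, and $\mathcal R_n[G]$ is extended by zero on the orthogonal complement of the step functions.

**Proposition 2.**

*(a) Under Condition 1, let (3) hold at parameters $v_n\to v$, with $\|u\|\to0$ and $\|x-z\|\to0$. Then $\max_i|x_i-X_v(t_i)|\to0$.*

*(b) If $G(\cdot)$ is continuous and $\max_i|G^n_i-G(t_i)|\to0$, then $\mathcal R_n[G^n]\to\mathcal R[G]$ in operator norm.*

### 3.2. Asymptotic analysis of $\hat v$

#### 3.2.1. Required conditions

**Condition 2:** $CX_v=CX^*$ on $[0,T]$ only if $v=v^*$.

**Condition 3:** $v^*$ is interior to $\Upsilon$. The matrix $A$ is Lipschitz in $(x,t)$, uniformly in $\theta$, and has continuous partial derivatives in $\theta$ and $x$.

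**Condition 4:** The sensitivity map $J:h\mapsto C\,\partial_vX_{v^*}(\cdot)\,h$, from $\mathbb R^{p+d}$ to $L^2$, is injective.

**Remark 3.** These are the hypotheses C1–C8 of Clairon (2018), as they are used there. Condition 1 corresponds to C1–C2, with continuity understood jointly. Condition 2 is C5, and Condition 3 corresponds to C4 and C6. Condition 4 follows from the Hessian hypothesis C8 (Section C). Compactness, uniqueness of solutions, differentiability in $x$ and the Lipschitz bounds are absent from that list, but the original proofs use them all. We need neither C3 (full rank of $B$) nor C7 (second derivatives).

The accuracy of the iteration is measured by

$$\tau=\sup_{v\in\Upsilon}\|x_v-z_v\|,\qquad \rho(v)=\|u_v-\bar u_v\|.$$

Both vanish for the exact criterion, so the next two conditions concern only the iterated one.

**Condition I1:** $\tau=o_p(1)$, and $\rho(v_n)=o_p(1)$ whenever $v_n\to v^*$ in probability.

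**Condition I2:** $\tau=o_p(\sqrt\Delta)$ and $\rho(v^*)=O_p(\sqrt\Delta)$.

**Remark 4.** Clairon (2018), citing Çimen and Banks, takes the iterates to converge uniformly to the optimal solution. For consistency, the iteration error is sent to zero, which gives I1. For normality, the printed requirement is "$l=O_n(\sqrt\Delta)$". This cannot be meant literally. What the proof needs is an iteration error negligible against $\sqrt\Delta$, which gives I2.

Our conditions also allow a suboptimal limit, which is the usual outcome of such iterations (Hespe and Werner, 2021). The requirements on $\tau$ can be checked during computation: the original stopping rule $\sum_i|x^l_i-x^{l-1}_i|^2<\varepsilon_1$ gives $\tau^2\le\Delta\varepsilon_1$, so $\varepsilon_1\to0$ suffices. Section 3.4 gives deterministic criteria for the requirements on $\rho$.

#### 3.2.2. Consistency

Up to a constant and a small error, the criterion is a sum of two squares which vanish near the truth.

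**Proposition 5.** *Assume Condition 1.*

*(a) Uniformly in $v$, $\;S(v)=\|\epsilon\|^2+\|C(x_v-x^*)\|^2+\|u_v\|^2+O_p(\sqrt\Delta)$.*

*(b) Under I1, if $v_n\to v^*$ in probability, then $\|u_{v_n}\|+\|x_{v_n}-x^*\|_\infty=o_p(1)$.*

**Theorem 6.** *Under Conditions 1, 2 and I1, $\hat v\to v^*$ in probability.*

#### 3.2.3. Asymptotic normality

Let $F(t)$ and $D(t)$ be $\partial_xf$ and $\partial_\theta f$ at $(\theta^*,X^*(t),t)$. For $h=(h_\theta,h_0)$ we have $Jh=Cg$, where $\dot g=Fg+Dh_\theta$ and $g(0)=h_0$. Put

$$M=\mathcal R[F],\qquad N=\begin{cases}M&\text{for the exact criterion,}\\ \mathcal R[A_{\theta^*}(X^*(\cdot),\cdot)]&\text{for the iterated criterion.}\end{cases}$$

Let $J_n$, $M_n$ and $N_n$ be the Euler versions of these maps, with coefficients evaluated at the $t_i$. They converge in norm to $J$, $M$ and $N$, by convergence of Euler's scheme and Proposition 2(b).

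We first linearize the state and the control, then eliminate the control.

**Proposition 7.** *Assume Conditions 1, 3, I1 and $\tau=o_p(\sqrt\Delta)$. Let $v=v^*+h$ with $h=o_p(1)$, and put $m=|h|+\|u_v\|+\sqrt\Delta$. Then*

$$C(x_v-x^*)=J_nh+M_nu_v+w,\qquad\|w\|_V=o_p(m),\tag{5}$$

$$\|(I+N_n^\dagger M_n)u_v-N_n^\dagger(\epsilon-J_nh)\|=o_p(m).\tag{6}$$

**Proposition 8.** *Under Conditions 1, 3, I1 and I2, the operator $I+N^\dagger M$ is invertible. Define*

$$L=(I+N^\dagger M)^{-1}N^\dagger,\qquad W=(I-ML)^\dagger(I-ML)+L^\dagger L,$$

*and define $L_n$, $W_n$ likewise. Then, for $h=o_p(1)$,*

$$S(v^*+h)=\langle\epsilon-J_nh,\,W_n(\epsilon-J_nh)\rangle+o_p(|h|^2+\Delta).\tag{7}$$

**Theorem 9.** *Under Conditions 1–4, I1 and I2, the matrix $H=J^\dagger WJ$ is positive definite and*

$$\sqrt n\,(\hat v-v^*)\ \rightsquigarrow\ N\big(0,\ \sigma^2T\,H^{-1}J^\dagger W^2J\,H^{-1}\big).$$

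*In particular, $\hat v-v^*=O_p(n^{-1/2})$.*

**Remark 10.** For the exact criterion, and hence for linear models, $W=(I+MM^\dagger)^{-1}$. The limiting covariance is always nonsingular, so the rate cannot be improved to $o_p(n^{-1/2})$.

### 3.3. Asymptotic analysis of $\hat\theta^{CI}$ for linear models

**Condition L:** $\Theta$ is compact and $(\theta,t)\mapsto A_\theta(t)$ is continuous. For each $\theta$, $CX_{\theta,x_0}\equiv0$ only if $x_0=0$.

**Theorem 11.** *Take $\chi=\mathbb R^d$. Under Conditions L and 2, $\hat\theta^{CI}\to\theta^*$ in probability. If Conditions 3 and 4 also hold, $\sqrt n(\hat\theta^{CI}-\theta^*)$ converges to the $\theta$-marginal of the law in Theorem 9.*

The last part of Condition L, and Condition 4, follow from hypotheses L3 and L7 of Clairon (2018); see Section D.

### 3.4. Conditions on the iteration

Let $\Gamma_v(Z)$ be the optimal trajectory of the noise-free problem

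$$\min_u\int_0^T\big(|C(x-X^*)|^2+|u|^2\big)\,dt,\qquad \dot x=A_\theta(Z(t),t)x+Bu,\quad x(0)=x_0.$$

The path $X^*$ is always a fixed point of $\Gamma_{v^*}$, with zero control.

**Proposition 12.** *Assume Condition 1.*

*(a) I1 holds if $\tau=o_p(1)$ and $\Gamma_{v^*}$ has no other fixed point. It also holds for $l\to\infty$ slowly enough if the noise-free iterates $\Gamma_v^l(x_0)$ converge uniformly in $(v,t)$, with limit $X^*$ at $v^*$.*

*(b) Given Condition 3, I1 and $\tau=o_p(\sqrt\Delta)$, I2 holds if and only if $I+N^\dagger M$ is invertible.*

*(c) Under Condition 3, if $T|BU^{-1}B^\top|$ is small enough, then I1 and I2 hold for $l\ge\log_2n$.*

Replacing $U$ by $\lambda U$ divides the compact operator $N^\dagger M$ by $\lambda$. The invertibility in (b) therefore fails for at most countably many $\lambda$, which can accumulate only at zero.

Some condition on the iteration is unavoidable.

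**Proposition 13.** *There is a smooth model satisfying Conditions 1–4, and C1–C7 of Clairon (2018), in which the iterated estimator is inconsistent for every choice of $l\ge1$. In this model, the limit of the iterated criterion has a nonsingular Hessian at $v^*$.*

## 4. Conclusion

Riccati equations are useful for computing the tracking estimator, but its asymptotic theory does not require them. The penalty keeps the trajectories of bounded variation, which controls the noise. Near the truth, the estimator is generalized least squares with weight $W$. The iteration affects the limit law only through $N$, where $A$ takes the place of $\partial_xf$. As in Clairon (2018), the iteration profiled on $x_0$ in non-linear models is not treated.

# Supplementary materials

## A. Regularity of the discrete trajectories

**Proof of Proposition 1.** (a) Iterating $|g_{i+1}|\le(1+c\Delta)|g_i|+\Delta|b_i|$ gives $\|g\|_\infty\le\exp(cT)(|g_0|+\sqrt T\|b\|)$. The sum of the increments is at most $cT\|g\|_\infty+\sqrt T\|b\|$.

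(b) Put $s_j=\Delta\sum_{i\ge j}\epsilon_i$ and $\eta=\max_j|s_j|$. Summation by parts gives

$$\langle\epsilon,g\rangle=s_0^\top g_0+\sum_{j\ge1}s_j^\top(g_j-g_{j-1}).$$

By Doob's inequality, $E\eta^2\le4E|s_0|^2=4d'\sigma^2\Delta^2(n+1)=O(\Delta)$. ∎

**Proof of Proposition 2.** (a) This is Peano's argument. The path $x$ is bounded by Proposition 1(a). Write

$$x_{i+1}=x_i+\Delta\{f(\theta_n,x_i,t_i)+b_i\}.$$

Since $A$ is bounded and uniformly continuous, $\|b\|\to0$. The piecewise linear interpolants of $x$ have derivatives bounded in $L^2$, so they are equicontinuous. Each uniform limit point solves the integral form of (1), and hence equals $X_v$.

(b) On the cell $(i,j)$, the kernel of $\mathcal R_n[G^n]$ is

$$C(I+\Delta G^n_{i-1})\cdots(I+\Delta G^n_{j+1})B\,1_{\{j<i\}}.$$

These kernels are uniformly bounded. They converge almost everywhere to $C\Phi(t,s)B\,1_{\{s<t\le T\}}$, where $\Phi$ is the fundamental matrix of $G$. Dominated convergence gives convergence in Hilbert–Schmidt norm. ∎

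## B. Consistency

Deterministic limits are applied to random sequences by passing to almost surely convergent subsequences. We also use $\|\epsilon\|^2\to Td'\sigma^2$ in probability.

**Proof of Proposition 5.** (a) The control $u_v$ costs no more than the zero control, whose trajectory is bounded. Hence $\|u_v\|\le K+\|\epsilon\|$, and Proposition 1(a) gives $\|x_v-x^*\|_V\le K(1+\|\epsilon\|)$. Expand $\|\epsilon-C(x_v-x^*)\|^2$ and bound the cross term by Proposition 1(b).

(b) By Proposition 2(a), the zero control costs $\|\epsilon\|^2+o_p(1)$ in the exact problem at $v_n$. Part (a), for the exact criterion, then gives $\|\bar u_{v_n}\|=o_p(1)$. By I1, $\|u_{v_n}\|=o_p(1)$, and Proposition 2(a) gives the claim on $x_{v_n}$. ∎

**Proof of Theorem 6.** By Proposition 5,

$$S(\hat v)\le S(v^*)+o_p(1)=\|\epsilon\|^2+o_p(1).$$

By Proposition 5(a), both $\|u_{\hat v}\|$ and $\|C(x_{\hat v}-x^*)\|$ are then $o_p(1)$. From any subsequence, extract one along which these two quantities and $\tau$ tend to zero almost surely. By Proposition 2(a), every limit point $v$ of $\hat v$ along it satisfies $CX_v=CX^*$, so $v=v^*$. As $\Upsilon$ is compact, the theorem follows. ∎

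## C. Asymptotic normality

We drop the index $v$ from $(x_v,u_v,z_v)$, and put $e=x-x^*$ and $r=Y-Cx=\epsilon-Ce$.

**Proof of Proposition 7.** By Proposition 5(b), $\|e\|_\infty=o_p(1)$. We have $e_0=h_0$ and

$$e_{i+1}=e_i+\Delta\{F(t_i)e_i+D(t_i)h_\theta+Bu_i+b_i\},$$

where $b$ collects three errors:

* replacing $z$ by $x$ in (3) contributes $O_p(\tau)$ to $\|b\|$;
* the Euler error of $X^*$ contributes $O(\Delta)$, because $\dot X^*$ is Lipschitz;
* the first-order Taylor remainder of $f$ contributes $o_p(|h|+\|e\|_\infty)$.

Thus $\|b\|=o_p(m+\|e\|_V)$. Proposition 1(a) gives $\|e\|_V\le K(m+\|b\|)$, so $\|e\|_V=O_p(m)$ and $\|b\|=o_p(m)$. Applying Proposition 1(a) to the part of $e$ driven by $b$ proves (5).

By Proposition 1(b) and the bound on $e$, we have, simultaneously for all $g$,

$$|\langle r,g\rangle|\le O_p(m)\,\|g\|_V.\tag{8}$$

The first-order condition for the optimal control is

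$$u=\mathcal R_n[G]^\dagger r,$$

with $G_i=\partial_xf(\theta,x_i,t_i)$ for the exact criterion and $G_i=A_\theta(z_i,t_i)$ for the iterated one. Since $\|z-x\|_\infty\le\tau/\sqrt\Delta=o_p(1)$, in both cases $G$ is uniformly within $o_p(1)$ of the matrices defining $N_n$. By (4) and (8), $\|u-N_n^\dagger r\|=o_p(m)$. Substituting (5) gives (6). ∎

**Proof of Proposition 8.** Suppose first that $I+N^\dagger M$ is invertible, as it is when $N=M$. Then the inverses of $I+N_n^\dagger M_n$ exist for large $n$ and converge in norm. Put $u'=L_n(\epsilon-J_nh)$. By (4) and Proposition 1(b), $\|N_n^\dagger\epsilon\|\le K\eta$. Together with (6), this gives

$$\|u'\|=O_p(|h|+\sqrt\Delta),\qquad\|u-u'\|=o_p(m),\qquad\text{hence}\quad m=O_p(|h|+\sqrt\Delta).\tag{9}$$

By (4) and (5), $\epsilon-J_nh-M_nu'=r+w'$ with $\|w'\|_V=o_p(m)$. So (8) yields

$$S(v)=\|r\|^2+\|u\|^2=\|\epsilon-J_nh-M_nu'\|^2+\|u'\|^2+o_p(m^2),$$

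which is (7).

It remains to prove invertibility for the iterated criterion. Take $h=0$. By (9) for the exact criterion, $\|\bar u_{v^*}\|=O_p(\sqrt\Delta)$. By I2, the iterated control also satisfies $\|u\|=O_p(\sqrt\Delta)$.

If $I+N^\dagger M$ were not invertible, the Fredholm alternative would give $\psi\ne0$ with $\psi+M^\dagger N\psi=0$. In particular $N\psi\neq0$. Testing (6) against $\psi$ gives

$$\langle\epsilon,N_n\psi\rangle=\langle u,\psi+M_n^\dagger N_n\psi\rangle+o_p(\sqrt\Delta)=o_p(\sqrt\Delta).$$

But the left side is Gaussian with variance $\sigma^2\Delta\|N_n\psi\|^2$, and $\|N_n\psi\|\to\|N\psi\|>0$. This is a contradiction. ∎

**Proof of Theorem 9.** If $\langle g,Wg\rangle=0$, then $Lg=0$ and $g=MLg=0$. By Condition 4, $H$ is therefore positive definite. Moreover $H_n=J_n^\dagger W_nJ_n\to H$.

The quadratic in (7) is minimized at

$$\tilde h=H_n^{-1}J_n^\dagger W_n\epsilon\ \sim\ N\big(0,\ \sigma^2\Delta\,H_n^{-1}J_n^\dagger W_n^2J_nH_n^{-1}\big).$$

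So $\sqrt n\,\tilde h$ has the stated limit law, and $v^*+\tilde h\in\Upsilon$ with probability tending to one.

By Theorem 6, $\hat h=\hat v-v^*=o_p(1)$. Apply (7) to both sides of $S(\hat v)\le S(v^*+\tilde h)+o_p(\Delta)$ to obtain

$$(\hat h-\tilde h)^\top H_n(\hat h-\tilde h)\le o_p(|\hat h|^2+\Delta)=o_p(|\hat h-\tilde h|^2+\Delta).$$

Hence $\hat h-\tilde h=o_p(\sqrt\Delta)$. ∎

**Hypothesis C8 implies Condition 4.** Let $S^\infty\ge0$ be the noise-free continuous criterion of Clairon (2018), less its additive constant. It vanishes at $v^*$, and C8 says that its Hessian there is nonsingular, hence positive definite. That paper treats $S^\infty$ both as an infimum over controls and as the value at the limit of the iteration. These are the counterparts of our two criteria.

For the infimum, the zero control gives

$$S^\infty(v^*+h)\le\|C(X_{v^*+h}-X^*)\|^2=\|Jh\|^2+o(|h|^2).$$

For the limit of the iteration, $\|u_v\|^2\le S^\infty(v)\to0$ as $v\to v^*$, and $I+N^\dagger M$ is invertible by Proposition 8. The derivation of (5)–(7) then applies with integrals in place of sums, $z=x$, $\epsilon=0$ and $m=|h|+\|u\|$. It gives

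$$S^\infty(v^*+h)=\langle Jh,WJh\rangle+o(|h|^2).$$

In either case, a positive definite Hessian forces $J$ to be injective.

## D. Linear models

**Proof of Theorem 11.** Let $\xi$ be the uncontrolled Euler path at $(\theta,x_0)$. There is $c>0$ such that $\|C\xi\|\ge c|x_0|$ for all $\theta$, all $x_0$ and all large $n$. Otherwise, linearity, compactness and Proposition 2(a) would give $\theta$ and a unit vector $x_0$ with $CX_{\theta,x_0}\equiv0$.

Taking $x_0=0$ and $u=0$ costs $\|Y\|^2$. Any pair $(x_0,u)$ which does at least as well satisfies

$$c|x_0|\le\|C\xi\|\le\|Y\|+\|Y-Cx\|+K\|u\|\le K\|Y\|.$$

So the minimum over $x_0$ is attained. With probability tending to one, all minimizers lie in a fixed closed ball having $x_0^*$ in its interior. Apply Theorems 6 and 9 to the exact criterion, with this ball as $\chi$. ∎

**Hypotheses L3 and L7.** L3 says that the quadratic form $x_0\mapsto\min_u\int_0^T(|Cx|^2+|u|^2)\,dt$ is positive definite for each $\theta$. This form is at most $\|CX_{\theta,x_0}\|^2$, which gives the last part of Condition L.

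L7 says that the noise-free profiled criterion $S^{CI}$ has a nonsingular Hessian at $\theta^*$. If $Jh=0$, then, omitting the additive constant,

$$0\le S^{CI}(\theta^*+sh_\theta)\le\|C(X_{v^*+sh}-X^*)\|^2=o(s^2).$$

So $h_\theta=0$ by L7, and then $h_0=0$ by Condition L. This is Condition 4.

## E. Conditions on the iteration

**Proof of Proposition 12.** (a) Put $N_z=\mathcal R_n[(A_\theta(z_i,t_i))_i]$, and let $\xi$ solve (3) with $u=0$. The frozen problem is a ridge regression, with solution

$$u=(I+N_z^\dagger N_z)^{-1}N_z^\dagger(Y-C\xi),\qquad\text{where}\quad\|N_z^\dagger\epsilon\|\le K\eta.$$

Hence $\|u\|\le K(1+\eta)$. When $\eta$ is bounded, the interpolants of all iterates are therefore bounded and equicontinuous. The formula and Proposition 2(b) also give the following fact.

$(\ast)$ *If $\eta\to0$, $v_n\to v$ and $z$ converges uniformly to a continuous $Z$, then $x\to\Gamma_v(Z)$ uniformly and $u$ converges in $L^2$ to the corresponding control.*

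Let $v_n\to v^*$. Under the first hypothesis, $(\ast)$ shows that every limit point of $z_{v_n}$ is a fixed point of $\Gamma_{v^*}$. Thus $z_{v_n}\to X^*$.

Under the second, induction on $(\ast)$ shows that, for each fixed $l$, $x^l_v\to\Gamma^l_v(x_0)$ in probability, uniformly in $(v,t)$, with a limit continuous in $v$. By a diagonal argument, the difference still tends to zero when $l\to\infty$ slowly enough. Then $\tau=o_p(1)$, and again $z_{v_n}\to X^*$.

In both cases $(\ast)$ gives $\|u_{v_n}\|=o_p(1)$. Also $\|\bar u_{v_n}\|=o_p(1)$, by Proposition 5(b) for the exact criterion. So I1 holds.

(b) Necessity is part of Proposition 8. For sufficiency, apply (9) at $h=0$ to both criteria.

(c) With $U=I$, put $\kappa=T|B|^2\le1$. The constants $K$ below do not depend on $B$ and stay bounded as $T$ decreases. Work on the event $\|\epsilon\|^2\le Td'\sigma^2+1$, where $\|Y-Cx\|$ and $\|x\|_\infty$ are at most $K$.

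For two frozen paths $z$ and $z'$, the proof of Proposition 1(a) gives

$$\|N_z\|\le K\sqrt\kappa,\qquad\|N_z-N_{z'}\|\le K\sqrt\kappa\,\|z-z'\|_\infty.$$

Since $u=N_z^\dagger(Y-Cx)$, the two optimal controls satisfy $\|u-u'\|\le K\sqrt\kappa(\|z-z'\|_\infty+\|x-x'\|_\infty)$. Subtracting the two recursions (3) then gives

$$|x_i-x_i'|\le K\Delta\sum_{j<i}|z_j-z_j'|+K\kappa\big(\|z-z'\|_\infty+\|x-x'\|_\infty\big).$$

If $K\kappa\exp(4KT)\le1/6$, the map $z\mapsto x$ contracts by a factor $1/2$ in the norm $\max_i\exp(-4Kt_i)|g_i|$. So $\tau=O_p(1/n)$ for $l\ge\log_2n$.

The same estimate with integrals shows that $\Gamma_{v^*}$ has only one fixed point. Finally, $\|N^\dagger M\|\le K\kappa<1$ for small $\kappa$. Parts (a) and (b) conclude. ∎

**Proof of Proposition 13.** We confine the non-linearity to a thin tube around $X^*$ which the iterates never enter. Take $d=2$, $T=1$, $B=C=U=I$, $\theta^*=1$ and $x_0^*=k=(1,0)^\top$.

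Choose a smooth curve $g$, equal to $k\sinh(\sqrt2t)/\sqrt2$ on $[0,\frac12]$ and nonzero on $(0,1]$, such that

$$\int_0^1\exp(t)g(t)\,dt=-k.$$

To obtain one, let $g$ wind once around the origin within $(\frac12,1)$, then multiply it by $1+\psi$, with $\psi\ge0$ smooth and supported in that interval. The resulting changes in the integral form a dense convex cone, which is the whole plane.

Put

$$q(t)=-\int_t^1\exp(s-t)g(s)\,ds,\qquad b=g+q-\dot g.$$

Then $b(0)=0$ and $\dot b+b=2g-\ddot g$, so $b=0$ on $[0,\frac12]$. For small $\delta>0$, define $X^*$ by $\dot X^*=X^*+\delta b$ and $X^*(0)=k$.

Let $Q(v)$ be the minimal noise-free cost of tracking $X^*$ with the linear model $\dot x=\theta x+u$. At $v^*$, the path $\bar X=X^*+\delta g$ and the control $\delta q$ satisfy this equation and the first-order condition

$$u(t)=\int_t^1\exp(s-t)(X^*-\bar X)(s)\,ds.$$

They are therefore optimal, and

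$$\nabla_{x_0}Q(v^*)=2\int_0^1\exp(t)(\bar X-X^*)(t)\,dt=-2\delta k\ne0.$$

The function $Q$ is smooth in $(v,\delta)$. At $\delta=0$, its Hessian at $v^*$ is the positive definite matrix $2J^\dagger(I+MM^\dagger)^{-1}J$ of the linear model. So the Hessian is nonsingular for small $\delta$.

For small $\delta$, the path $X^*$ does not vanish. On $[\frac12,1]$ it stays at some distance $2\gamma>0$ from both $k$ and $\bar X(t)$. Let $\phi$ be smooth, supported in the ball of radius $\gamma$, with $\phi(0)=1$. Define

$$A_\theta(x,t)=\theta I+\delta\,\phi(x-X^*(t))\,\frac{b(t)X^*(t)^\top}{|X^*(t)|^2},$$

cut off smoothly outside a large ball. Then $X^*$ solves (1) at $v^*$. The model is smooth, and Conditions 2 and 4 hold because it reduces to $\dot x=\theta x$ on $[0,\frac12]$.

Take $\Upsilon$ to be a small compact product neighbourhood of $v^*$. For every $v\in\Upsilon$, we have $A_\theta=\theta I$ along the constant path $x^0$. By $(\ast)$, the same holds along $x^1$ for all $v$, with probability tending to one. On this event $x^l=x^1$ for all $l\ge1$.

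By $(\ast)$ and Proposition 5(a), $S-\|\epsilon\|^2\to Q$ uniformly in probability. Since $v^*$ does not minimize the continuous function $Q$, the estimator $\hat v$ does not converge to $v^*$. ∎
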